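# Sharp Speed Limits for Inertial Fixed Point Algorithms: When Alternation Is Optimal

Claude

*Autonomous unpublished manuscript*

We determine the largest speed-up that prescribed nonnegative inertial parameters can give to the iteration of $c$-averaged mappings in Hilbert spaces, if weak convergence is to hold for every problem that has a solution. The speed-up is the asymptotic gain in effective step length. For one mapping, alternated inertia is optimal for every $c$. For a sequence of mappings satisfying a demiclosedness condition, alternated inertia is optimal exactly when $c\le 1/2$, and constant inertia is optimal exactly when $c\ge 1/2$. For firmly nonexpansive mappings the two optimal values are $1+1/\sqrt2$ and $3/2$. The result for sequences rests on a convergence criterion in terms of a tridiagonal quadratic form, which is necessary and sufficient for periodic parameters. For sequences of firmly nonexpansive mappings and periodic $m$-step inertia with real coefficients, the sharp bound is $1+\cos(\pi/(m+2))$.

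Keywords: Averaged mapping, common fixed point, alternated inertia, lower bound, Jacobi matrix, primal-dual splitting algorithm.

2020 Mathematics Subject Classification: Primary 47H09; Secondary 47J26, 47B36, 90C25.

## 1. Introduction

A common way to accelerate a splitting algorithm is to extrapolate before each step:
$$x_{k+1}=T_k\big(x_k+\gamma_k(x_k-x_{k-1})\big).$$
Suppose that the mappings $T_k$ are $c$-averaged, and put $\rho:=(1-c)/c$. Sufficient conditions for weak convergence go back to Alvarez and Attouch [2] and were extended in [4, 6, 10, 18]. For a constant parameter, the usual condition is $\gamma(1+\gamma)<\rho(1-\gamma)^2$.

Mu and Peng [19] and Iutzeler and Hendrickx [13] extrapolate at every second step only. Matsushita [17] extended this scheme to a sequence of mappings in a Hilbert space and proved weak convergence when $\limsup_k\gamma_k<\rho$. He pointed out that the parameters may then exceed one. In his experiments, alternated inertia outperformed constant inertia, and larger parameters performed better.

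Alternation permits larger parameters but uses them half as often. The two schemes are compared in [13] for affine mappings with real spectrum in a known interval. They are, however, only two of the possible ways of distributing inertia over the iterations. To our knowledge, the best choice among all sequences $\{\gamma_k\}$ that guarantee convergence has not been identified.

We solve this problem for nonnegative parameters fixed in advance. We measure a parameter sequence by its *speed* (Definition 3.2), which is $1$ without inertia, $1/(1-\gamma)$ for constant inertia and $1+\gamma/2$ for alternated inertia. An upper bound on the speed gives a lower bound on the error for an explicit contraction of the plane (Proposition 3.4). The results are the following.

- For one mapping, the largest speed is $\big(3+\rho+\sqrt{\rho^2+6\rho+1}\big)/4$. It is attained by alternated inertia with a parameter beyond the range of [13, 17] (Theorem 4.1).
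- For a sequence of mappings satisfying the demiclosedness condition of [17], we characterize the periodic parameters that guarantee weak convergence. We also characterize all parameters that guarantee weak convergence with square-summable steps (Theorem 5.2).
- In the same setting, the largest speed is $1+\rho/2$ for $c\le1/2$ and $(3+\sqrt{1+8\rho})/4$ for $c\ge 1/2$ (Theorem 6.1). For $c\le1/2$, therefore, no redistribution of inertia exceeds the limiting speed of [17, Theorem 3.5]. For $c>1/2$, constant inertia is strictly better than alternation.
- For sequences of firmly nonexpansive mappings, periodic $m$-step inertia with coefficients of either sign has the sharp bound $1+\cos(\pi/(m+2))$ (Theorem 6.3).

Sections 2 and 3 contain notation and the definition of speed. Section 4 treats one mapping, and Sections 5 and 6 treat sequences of mappings. Section 7 applies the results to primal-dual splitting, and Section 8 concludes.

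## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $c\in(0,1)$ and $\rho=(1-c)/c$. For $x,y\in\mathcal H$ and $\gamma\in\mathbb R$,
$$\|(1+\gamma)x-\gamma y\|^2=(1+\gamma)\|x\|^2-\gamma\|y\|^2+\gamma(1+\gamma)\|x-y\|^2.\tag{1}$$
A mapping $T:\mathcal H\to\mathcal H$ is *$c$-averaged* if $T=(1-c)I+cR$ with $R$ nonexpansive. By [5, Proposition 4.35], this is equivalent to
$$\|Tx-Ty\|^2\le\|x-y\|^2-\rho\|(I-T)x-(I-T)y\|^2\quad(\forall x,y\in\mathcal H).\tag{2}$$
The firmly nonexpansive mappings are those with $c=1/2$.

We call a sequence $\{T_k\}$ of $c$-averaged mappings *regular* if the closed convex set $C:=\bigcap_k\mathrm{Fix}(T_k)$ is nonempty and, for every subsequence $\{T_{k_j}\}$,
$$y_j\rightharpoonup y\ \text{ and }\ y_j-T_{k_j}y_j\to0\quad\Longrightarrow\quad y\in C.\tag{3}$$
These are the hypotheses on the mappings in [17, Theorem 3.5]. By the demiclosedness principle, a constant sequence with a fixed point is regular.

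We use Opial's argument in the following form. A bounded sequence $\{x_k\}$ converges weakly if its weak cluster points lie in $C$ and $\langle x_k,u-u'\rangle$ converges for all $u,u'\in C$. The last condition holds if $\|x_k-u\|$ converges for all $u\in C$.

We regard $\mathbb C$ and the complex space $\ell^2$ as real Hilbert spaces. Let
$$\Delta:=\{\zeta\in\mathbb C:|\zeta-1+c|\le c\},\qquad \partial\Delta=\{\zeta:|\zeta|^2+\rho|1-\zeta|^2=1\}.\tag{4}$$
Multiplication by $\zeta\in\Delta$ is $c$-averaged, and so is every diagonal operator with entries in $\Delta$.

## 3. Inertial algorithm and its speed

**Algorithm 3.1.** *Given $\{\gamma_k\}\subset[0,\infty)$ and $x_0,x_1\in\mathcal H$, set*
$$\overline x_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad x_{k+1}=T_k\overline x_k\qquad(k\ge1).$$

*Alternated inertia with parameter $\gamma$* means $\gamma_k=\gamma$ for odd $k$ and $\gamma_k=0$ for even $k$. We write
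$$d_k:=x_k-x_{k-1},\qquad e_k:=x_{k+1}-\overline x_k=d_{k+1}-\gamma_kd_k.$$
For $u\in C$, inequality (2) gives
$$D_k:=\|\overline x_k-u\|^2-\|x_{k+1}-u\|^2-\rho\|e_k\|^2=-2\langle\overline x_k-u,e_k\rangle-(1+\rho)\|e_k\|^2\ge0.\tag{5}$$

**Definition 3.2.** The sequence $\{\gamma_k\}$ is *admissible* if $\{x_k\}$ converges weakly to a point of $C$ for every $\mathcal H$, every regular sequence of $c$-averaged mappings and all $x_0,x_1$. It is *admissible for one mapping* if this holds for all constant regular sequences $T_k\equiv T$. Its *speed* is
$$s:=\limsup_{N\to\infty}\frac{S_N}{N},\qquad\text{where}\quad S_N:=\sum_{k=1}^Nv_k,\quad v_0:=0,\quad v_k:=1+\gamma_kv_{k-1}.$$

Thus $S_N$ is the distance covered in $N$ iterations, starting from rest, while the residual $e_k$ equals a fixed unit vector. The speed also governs linear problems. If $T_k\equiv T$ is linear and $x_0=x_1$, then $x_{N+1}=P_N(T)x_1$, where
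$$P_0=1,\qquad P_1=\zeta,\qquad P_N=\zeta\big((1+\gamma_N)P_{N-1}-\gamma_NP_{N-2}\big).$$
The substitution in the next proof, which relates $P_N$ to orthogonal polynomials, is that of Kindermann [14, Theorem 2].

**Lemma 3.3.** *Let $M:=\lfloor N/2\rfloor$. There are $\omega_1,\dots,\omega_M\ge0$, depending on $N$, such that*
$$P_N(\zeta)=\zeta^{N-M}\prod_{j=1}^M\big((1+\omega_j)\zeta-\omega_j\big),\qquad S_N=N+\sum_{j=1}^M\omega_j.\tag{6}$$

**Proof.** We may take $\gamma_1=0$. The functions $f_k(\xi):=\xi^{-k}P_k(\xi^2)$ satisfy $f_0=1$, $f_1=\xi$ and
$$\xi f_{k-1}=\frac1{1+\gamma_k}f_k+\frac{\gamma_k}{1+\gamma_k}f_{k-2}.$$
Hence $f_N$ is a positive multiple of the characteristic polynomial of an $N\times N$ tridiagonal matrix with zero diagonal, nonnegative entries and row sums at most one. Replacing each pair of opposite entries by their geometric mean does not change this polynomial. Its zeros are therefore real and lie in $[-1,1]$.

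Since $f_N$ has the parity of $N$ and $f_N(1)=1$, we obtain
$$f_N(\xi)=\xi^{N-2M}\prod_{j=1}^M\frac{\xi^2-r_j}{1-r_j},\qquad r_j\in[0,1).$$
Put $\omega_j:=r_j/(1-r_j)$. Differentiating the recurrence for $P_N$ gives $P_N'(1)=S_N$, and the second formula follows. □

On linear problems, then, $N$ iterations with arbitrary nonnegative inertia give the same point as $N$ iterations in which no two consecutive steps are followed by an extrapolation.

**Proposition 3.4.** *Let $0<t\le c$, let $T_k\equiv T$ be multiplication by $1-(1+\mathrm i)t\in\Delta$, and let $x_0=x_1=1$. For every $\{\gamma_k\}\subset[0,\infty)$,*
$$|x_{N+1}|\ge\exp(-tS_N).$$

**Proof.** Each of the $N$ factors in (6) equals $1-(1+\mathrm i)y$ for some $y\ge0$, and these numbers $y$ add up to $tS_N$. Moreover $|1-(1+\mathrm i)y|^2=1-2y+2y^2\ge e^{-2y}$. □

**Remark 3.5.** For alternated inertia and for constant inertia $\gamma\in[0,1)$, the linear rate on this problem is $1-st+O(t^2)$ as $t\to0$. To see this, expand at $\zeta=1$ the two-step factor $\zeta((1+\gamma)\zeta-\gamma)$ and the dominant root of $\lambda^2=\zeta((1+\gamma)\lambda-\gamma)$, respectively. Our optimal speeds are attained by these two schemes. They are therefore the exact factors by which admissible inertia can reduce the asymptotic iteration count on this problem as $t\to0$.

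## 4. Optimal parameters for one mapping

Let $h(\gamma):=(1+\gamma)(\gamma-\rho)$. The positive solution of $h(\gamma)=\rho$ is
$$\gamma^*:=\frac{\rho-1+\sqrt{\rho^2+6\rho+1}}2\in(\rho,2\rho).$$

**Theorem 4.1.** *The following hold:*

(i) *If $\{\gamma_k\}\subset[0,\infty)$ is admissible for one mapping, then $S_N\le(1+\gamma^*/2)N+O(\sqrt N)$, where the constant may depend on $\{\gamma_k\}$ and $c$.*

(ii) *Alternated inertia with parameter $\gamma\in[0,\gamma^*]$ is admissible for one mapping.*

*Hence the largest speed for one mapping is $1+\gamma^*/2$.*

**Proof.** We begin with (i). Take a diagonal operator on $\ell^2$ whose entries are dense in $\partial\Delta$. All its orbits are bounded, so the uniform boundedness principle gives $K$ such that $|P_N|\le K$ on $\partial\Delta$ for all $N$. We need this bound only near $\zeta=1$. With $r=|1-\zeta|^2$, it follows from (1), (4) and (6) that
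$$(1-\rho r)^{N-M}\prod_{j=1}^M\big(1+rh(\omega_j)\big)\le K^2\tag{7}$$
for all $N$ and all $r$ in a fixed interval $(0,r_0)$.

Let $N$ be large, and put $h_0:=(1+\rho)^2/4$, so that $h\ge-h_0$ and $\rho\le h_0$. Taking $r=1/N$ in (7) yields
$$1+\frac1N\sum_j\max\{h(\omega_j),0\}\le K^2(1-h_0/N)^{-N}.$$
Since $h(\omega)\ge\omega^2/2$ for $\omega\ge2\rho$, we get $\sum_j\omega_j^2=O(N)$.

By convexity, $h(\omega)\ge h_1(\omega):=\rho+h'(\gamma^*)(\omega-\gamma^*)$, where $h'(\gamma^*)>0$. Now take $r=N^{-1/2}$ in (7) and use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. This gives
$$\begin{aligned}2\log K&\ge r\Big(\sum_jh_1(\omega_j)-\rho(N-M)\Big)-r^2\Big(\sum_jh_1(\omega_j)^2+\rho^2N\Big)\\&=N^{-1/2}h'(\gamma^*)\sum_j(\omega_j-\gamma^*)-O(1).\end{aligned}$$
Together with (6), this proves (i).

For (ii), let $u\in\mathrm{Fix}(T)$ and let $k$ be odd. Then $\overline x_{k+1}=\overline x_k+e_k$ and $\overline x_{k+2}=\overline x_{k+1}+(1+\gamma)e_{k+1}$. Applying (2) to $\overline x_k$ and $\overline x_{k+1}$ gives
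$$\|e_k\|^2-\|e_{k+1}\|^2\ge\rho\|e_k-e_{k+1}\|^2.$$
Since $h(\gamma)\le\rho$, we obtain from (1) and (5)
$$\begin{aligned}\|\overline x_k-u\|^2-\|\overline x_{k+2}-u\|^2&=\rho\|e_k\|^2-h(\gamma)\|e_{k+1}\|^2+D_k+(1+\gamma)D_{k+1}\\&\ge\rho^2\|e_k-e_{k+1}\|^2+D_k+D_{k+1}.\end{aligned}$$
Thus $\{\overline x_{2j+1}\}$ is Fejér monotone, and the last three terms tend to zero along odd $k$. By (5) and boundedness, $D_k-D_{k+1}=2\|e_k\|^2+o(1)$ along odd $k$. Hence $e_k\to0$ along all $k$. Demiclosedness and Opial's argument show that $\{\overline x_{2j+1}\}$, and with it $\{x_k\}$, converges weakly to a fixed point. □

**Remark 4.2.** In (ii), Fejér monotonicity holds for the extrapolated points, whereas [13, 17] use the points $x_{2k}$. The idea of offsetting a long step by a short one is familiar from gradient descent [1, 12].

## 5. Convergence criterion for a sequence of mappings

As in Attouch and Cabot [3, 4], we introduce the series
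$$b_k:=\gamma_k+\gamma_k\gamma_{k+1}+\gamma_k\gamma_{k+1}\gamma_{k+2}+\cdots.$$

**Assumption 5.1.** $\overline b:=\sup_kb_k<\infty$.

Under this assumption, $b_k=\gamma_k(1+b_{k+1})\ge\gamma_k$. For real square-summable $t=(t_k)_{k\ge n}$, define
$$Q_n(t):=\sum_{k\ge n}\big(a_kt_k^2-2\rho b_kt_kt_{k+1}\big),\qquad a_k:=\rho+(\rho-1)(1+\gamma_k)b_k.$$
Let $\mu_n:=\inf\{Q_n(t):\sum t_k^2=1\}$. This sequence is bounded and nondecreasing, and we denote its limit by $\mu$.

**Theorem 5.2.** *Let $\{\gamma_k\}\subset[0,\infty)$. The following hold:*

(i) *If Assumption 5.1 holds and $\mu_n\ge0$ for some $n$, then $\{\gamma_k\}$ is admissible.*

(ii) *If Assumption 5.1 fails or $\mu<0$, then Algorithm 3.1 has an unbounded orbit for some regular sequence of linear $c$-averaged mappings on $\ell^2$.*

(iii) *The sequence $\{\gamma_k\}$ is admissible and gives $\sum_k\|d_k\|^2<\infty$ for all regular sequences and initial points if and only if Assumption 5.1 holds and $\mu>0$.*

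(iv) *A sequence of period $p$ is admissible if and only if $\gamma_1\cdots\gamma_p<1$ and*
$$\sum_{k=1}^p\big(a_kt_k^2-2\rho b_kt_kt_{k+1}\big)\ge0\qquad(\forall t\in\mathbb R^p,\ t_{p+1}:=t_1).\tag{8}$$

**Example 5.3.** For constant inertia $\gamma<1$, put $b:=\gamma/(1-\gamma)$. Then (8) reads $b+2b^2\le\rho$, that is, $\gamma(1+\gamma)\le\rho(1-\gamma)^2$. For alternated inertia, the form in (8) is
$$\rho(t_2-\gamma t_1)^2+(1+\gamma)(\rho-\gamma)t_1^2,$$
so the exact condition is $\gamma\le\rho$. For $c=1/2$, the pattern $(\gamma_1,\gamma_2,0)$ of period three is admissible if and only if $\gamma_1^2(1+\gamma_2)^2+\gamma_2^2\le1$.

### 5.1. Convergence analysis

Assumption 5.1 is in force in this subsection. For $u\in C$, put
$$z_k:=x_k+b_kd_k,\qquad E_k:=\|z_k-u\|^2+(1+b_k)(\rho-b_k)\|d_k\|^2.$$
Note that $z_{k+1}=z_k+(1+b_{k+1})e_k$.

**Lemma 5.4.** *Along every orbit of Algorithm 3.1,*
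$$E_k-E_{k+1}=a_k\|d_k\|^2-2\rho b_k\langle d_k,d_{k+1}\rangle+(1+b_{k+1})D_k.\tag{9}$$

**Proof.** Let $\psi_k:=\|x_k-u\|^2$. By (1) and (5),
$$E_k=\psi_k+b_k(\psi_k-\psi_{k-1})+\rho(1+b_k)\|d_k\|^2,$$
$$\psi_{k+1}-\psi_k-\gamma_k(\psi_k-\psi_{k-1})=\gamma_k(1+\gamma_k)\|d_k\|^2-\rho\|d_{k+1}-\gamma_kd_k\|^2-D_k.$$
Multiply the second identity by $1+b_{k+1}$ and expand the square. □

**Lemma 5.5.** *If $\mu_n\ge0$, then there are numbers $\eta_k$ $(k\ge n)$ such that*
$$0\le\eta_k\le(1+b_k)(\rho-b_k),\qquad\eta_k\le a_k,\qquad\eta_{k+1}(a_k-\eta_k)=\rho^2b_k^2.\tag{10}$$

**Proof.** Let $\eta_k:=\inf\{Q_k(t):t_k=1\}\ge0$. By homogeneity,
$$\eta_k=\inf_{\xi\in\mathbb R}\big(a_k-2\rho b_k\xi+\eta_{k+1}\xi^2\big).$$
This gives the last two relations, since $\eta_{k+1}=0$ forces $b_k=0$.

For the remaining bound, run the algorithm on $\mathbb R$ from time $k$, with $d_k=1$ and $T_j=I$. Then $(d_j)_{j\ge k}$ is summable, $z_j$ is constant and $D_j=0$. Summing (9) gives $Q_k(d)=(1+b_k)(\rho-b_k)$. □

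**Proof of Theorem 5.2 (i).** For $k\ge n$, put $V_k:=E_k-\eta_k\|d_k\|^2$. By (9) and (10),
$$V_k\ge\|z_k-u\|^2,\qquad V_k-V_{k+1}\ge\big\|\sqrt{a_k-\eta_k}\,d_k-\sqrt{\eta_{k+1}}\,d_{k+1}\big\|^2.\tag{11}$$
Hence $\{z_k\}$ is bounded and $V_k$ converges. Subtracting the values of $V_k$ for $u,u'\in C$ shows that $\langle z_k,u-u'\rangle$ converges. Since
$$x_k=\frac{z_k+b_kx_{k-1}}{1+b_k}\qquad\text{and}\qquad\frac{b_k}{1+b_k}\le\frac{\overline b}{1+\overline b}<1,$$
the sequence $\{x_k\}$ is bounded and $\langle x_k,u-u'\rangle$ converges. It remains to show that all weak cluster points lie in $C$.

The vector in (11) tends to zero. Multiplying it by either of its bounded coefficients gives
$$\eta_{k+1}d_{k+1}-\rho b_kd_k\to0,\qquad(a_k-\eta_k)d_k-\rho b_kd_{k+1}\to0.\tag{12}$$
It follows that $a_kd_k-\rho b_{k-1}d_{k-1}-\rho b_kd_{k+1}\to0$. Here $a_k=\rho+O(b_k)$ and $b_{k-1}=\gamma_{k-1}+O(b_k)$, so $\|e_{k-1}\|\le O(b_k)+o(1)$. We also have $\|e_{k-1}\|\le\|d_k\|+b_{k-1}\|d_{k-1}\|$. Using the first relation in (12), we obtain a constant $K$ such that
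$$\|e_{k-1}\|\le K\min\{b_k,\|d_k\|\}+o(1).\tag{13}$$

Suppose that $x_{k_j}\rightharpoonup y\notin C$. Choose a continuous affine function $\varphi$ with $\varphi\le0$ on $C$ and $\varphi(y)=2$, and let $J:=\{k:\varphi(x_k)\ge1\}$. If $e_{k-1}\to0$ along a subsequence of $J$, then (3) yields a point of $C$ at which $\varphi\ge1$, which is impossible. By (13), there is therefore $\delta>0$ such that $b_k\ge\delta$ and $\|d_k\|\ge\delta$ for all large $k\in J$. By (12), $d_{k+1}\ne0$ for large $k\in J$, and the directions $\nu_k:=d_k/\|d_k\|$ satisfy
$$\nu_{k+1}-\nu_k\to0\qquad(k\to\infty,\ k\in J).\tag{14}$$

Let $\varphi_0$ be the linear part of $\varphi$. After passing to a subsequence, either $\varphi_0(\nu_{k_j})\ge0$ for all $j$, or $\varphi_0(\nu_{k_j})\le0$ for all $j$. Take the upper sign below in the first case and the lower sign in the second. Using (14) and $\varphi(x_k)-\varphi(x_{k-1})=\|d_k\|\varphi_0(\nu_k)$, we obtain by induction on $l\ge0$ that
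$$\liminf_j\varphi(x_{k_j\pm l})\ge2\qquad\text{and}\qquad\nu_{k_j\pm l}-\nu_{k_j}\to0\quad(j\to\infty).$$
For fixed $l$, all these steps thus have length at least $\delta$ and asymptotically the same direction. Hence $\liminf_j\|x_{k_j\pm l}-x_{k_j}\|\ge l\delta$ for every $l$, which contradicts boundedness. □

### 5.2. Counterexamples

By a *scalar orbit* we mean a sequence in $\mathbb C$ with $x_0=x_1=1$ and $x_{k+1}=\zeta_k\overline x_k$, where $\zeta_k\in\Delta$ and $\zeta_k=1$ for all large $k$. Such multipliers need not satisfy (3). The next lemma removes this difficulty.

**Lemma 5.6.** *If $\sup_k|x_k|$ is unbounded over all scalar orbits, then some regular sequence of linear $c$-averaged mappings on $\ell^2$ has an unbounded orbit. If $\sum_k|d_k|^2$ is unbounded over all scalar orbits, then some such sequence has an orbit with $\sum_k\|d_k\|^2=\infty$.*

**Proof.** For each $j$, choose $N_j$ and multipliers $\zeta_{k,j}$ $(k<N_j)$ for which $|x_{N_j}|>4^j$, or $\sum_{k\le N_j}|d_k|^2>16^j$ in the second case. By continuity we may assume that $\zeta_{k,j}\ne1$. Put $\zeta_{k,j}:=1-c$ for $k\ge N_j$, and let $T_k:=\mathrm{diag}(\zeta_{k,1},\zeta_{k,2},\dots)$.

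Since $\inf_k|1-\zeta_{k,j}|>0$ for each $j$, we have $C=\{0\}$, and (3) holds coordinatewise. The initial points $x_0=x_1=(2^{-j})_j$ give the required orbit. □

Under Assumption 5.1, every scalar orbit has summable steps and hence a limit.

**Lemma 5.7.** *Suppose that Assumption 5.1 holds and that $\mu<\theta$. There is $\varepsilon>0$, with $|\theta|\varepsilon^2<1$, such that for every scalar orbit with limit $z\ne0$ there is another one, with steps $d_k'$ and limit $z'$, satisfying*
$$|z'|^2>(1-\theta\varepsilon^2)|z|^2,\qquad\sum_k|d_k'|^2>\sum_k|d_k|^2+\tfrac12\varepsilon^2|z|^2.$$

**Proof.** Fix $\mu<\theta_1<\theta_2<\theta_3<\theta$ and an integer $l\ge1$ with $2\rho\overline b/l\le\theta_2-\theta_1$. There are finitely supported unit vectors $t$, with support arbitrarily far to the right, such that $Q_1(t)<\theta_1$. Cut such a vector into consecutive blocks of length $l$. For one of the $l$ possible offsets, the terms of $Q_1$ that join different blocks have total modulus at most $2\rho\overline b/l$. Normalizing a suitable block, we find, for arbitrarily large $n$, a unit vector $t$ supported in $\{n+1,\dots,n+l\}$ with $Q_1(t)\le\theta_2$.

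For $k\ge n$, set
$$\tau_k:=t_{k+1}-\gamma_kt_k,\qquad\zeta_k:=1-c+c\exp(\mathrm i\varepsilon\tau_k/c)\in\partial\Delta.$$
Thus $\zeta_k=1$ for $k>n+l$. Let $\{y_k\}$ be the orbit with these multipliers and $y_{n-1}=y_n=1$. Its residuals are $\mathrm i\varepsilon\tau_k+O(\varepsilon^2)$ for $n\le k\le n+l$ and vanish afterwards. Consequently,
$$\sum_{k\ge n}|y_k-y_{k-1}-\mathrm i\varepsilon t_k|=O(\varepsilon^2),$$
with constants depending only on $c$, $\overline b$ and $l$. For $u=0$ we have $D_k=0$ by (4). Summing (9) therefore gives
$$1-|\lim_ky_k|^2=\varepsilon^2Q_1(t)+O(\varepsilon^3).$$
We can now fix a small $\varepsilon$, independent of $n$, such that
$$|\lim_ky_k|^2\ge1-\theta_3\varepsilon^2\qquad\text{and}\qquad\sum_{k\ge n}|y_k-y_{k-1}|^2\ge\tfrac34\varepsilon^2.$$

Insert these multipliers into the given orbit, with $n$ beyond its last multiplier different from $1$. From time $n-1$ on, the new orbit is $zy_k$ plus the solution with initial values $x_{n-1}-z$ and $x_n-z$. The supremum and the total variation of the latter are $O(|x_{n-1}-z|+|x_n-z|)$, uniformly in $n$. Both inequalities follow for large $n$. □

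**Proof of Theorem 5.2 (ii)–(iv).** The scalar orbit whose only multiplier different from $1$ is $\zeta_k=1-c$ tends to $1-c(1+b_{k+1})\in[-\infty,1)$. If Assumption 5.1 fails, the scalar orbits are thus not uniformly bounded. If it holds and $\mu<0$, the same conclusion follows by repeated use of Lemma 5.7 with $\mu<\theta<0$. Lemma 5.6 now gives (ii).

For (iii), suppose first that Assumption 5.1 holds and $\mu_n>0$ for some $n$. By (i), $\{\gamma_k\}$ is admissible and $\{x_k\}$ is bounded. Sum (9) and apply the definition of $\mu_n$ coordinatewise to get
$$\mu_n\sum_{k=n}^N\|d_k\|^2\le E_n-E_{N+1}+2\rho b_N\langle d_N,d_{N+1}\rangle=O(1).$$
Conversely, admissibility implies Assumption 5.1 and $\mu\ge0$, by (ii). If $\mu=0$, then Lemma 5.7 applies for every $\theta>0$. Its repeated use shows that the supremum of $\sum_k|d_k|^2$ over scalar orbits is at least
$$\tfrac12\varepsilon^2\sum_{j\ge0}(1-\theta\varepsilon^2)^j=\frac1{2\theta}.$$
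This supremum is therefore infinite, and Lemma 5.6 completes the proof of (iii).

In the periodic case, Assumption 5.1 means that $\gamma_1\cdots\gamma_p<1$. Then $\mu_{n+p}=\mu_n$, so $\mu=\mu_1$, and admissibility is equivalent to $Q_1\ge0$. If $Q_1\ge0$, then (8) follows by repeating a vector of $\mathbb R^p$ many times. Conversely, given $t$, put $\widehat t_j:=(\sum_{k\equiv j\ (\mathrm{mod}\ p)}t_k^2)^{1/2}$. By the Cauchy–Schwarz inequality, $Q_1(t)$ is at least the value of the form in (8) at $\widehat t$. This proves (iv). □

**Remark 5.8.** Theorem 5.2 does not decide admissibility when $\mu_n<0=\mu$ for all $n$. The bounds of the next section cover this case as well.

## 6. Optimal parameters for a sequence of mappings

### 6.1. One-step inertia

**Theorem 6.1.** *The largest speed of an admissible sequence $\{\gamma_k\}\subset[0,\infty)$ is*
$$s^*=\begin{cases}1+\rho/2&(c\le1/2),\\[2pt](3+\sqrt{1+8\rho})/4&(c\ge1/2).\end{cases}$$
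*It is attained by alternated inertia with parameter $\rho$ if $c\le1/2$, and by constant inertia $1-1/s^*$ if $c\ge1/2$. For $c\ne1/2$, this is the only periodic admissible sequence of speed $s^*$, up to a shift of the index.*

**Proof.** By Example 5.3, the stated sequences are admissible, and their speed is $s^*$.

Let $\{\gamma_k\}$ be admissible. By Theorem 5.2 (ii), Assumption 5.1 holds and $\mu\ge0$. Summing the identity $(1+b_{k+1})v_k=1+b_{k+1}+b_kv_{k-1}$ gives
$$S_N+b_{N+1}v_N=N+\sum_{k=2}^{N+1}b_k.$$
Hence $s\le1+\beta$, where $\beta:=\limsup_NN^{-1}\sum_{k\le N}b_k$.

*Case $c\ge1/2$, that is, $\rho\le1$.* Evaluating $Q_n$ at the indicator of $\{n,\dots,N\}$ gives
$$\sum_{k=n}^N\Big(\rho-(1+\rho)b_k-(1-\rho)\frac{b_k^2}{1+b_{k+1}}\Big)\ge\mu_n(N-n+1)-2\rho\overline b.$$
By the Cauchy–Schwarz inequality,
$$\sum\frac{b_k^2}{1+b_{k+1}}\ge\frac{(\sum b_k)^2}{\sum(1+b_{k+1})}.\tag{15}$$
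Divide by $N$, let $N\to\infty$ along a subsequence realizing $\beta$, and then let $n\to\infty$. We obtain
$$0\le\rho-(1+\rho)\beta-(1-\rho)\frac{\beta^2}{1+\beta}=\frac{\rho-\beta-2\beta^2}{1+\beta}.$$
Thus $1+\beta\le s^*$. If $\rho<1$ and a periodic sequence has speed $s^*$, then (8) at $t=(1,\dots,1)$ forces equality in (15) over one period. In that case $\gamma_k=b_k/(1+b_{k+1})$ is constant.

*Case $c<1/2$, that is, $\rho>1$.* Suppose first that $\mu_n\ge0$ for some $n$, and let $k\ge n$. Put $\kappa_k:=\rho+(\rho-1)b_k$. By (10), we have $b_k\le\rho$ and $0\le\eta_k\le\kappa_k\le\rho^2$. Since $a_k=\kappa_k+(\rho-1)b_k^2/(1+b_{k+1})$, it also follows from (10) that
$$\eta_{k+1}(\kappa_k-\eta_k)=b_k^2\Big(\rho^2-(\rho-1)\frac{\eta_{k+1}}{1+b_{k+1}}\Big)\ge b_k^2\big(\rho^2-(\rho-1)(\rho-b_{k+1})\big)=b_k^2\kappa_{k+1}.$$
We conclude with the standard estimate for chain sequences (cf. [8, Chapter III]). With $g_k:=\eta_k/\kappa_k\in[0,1]$,
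$$\frac{b_k}\rho\le\frac{b_k}{\sqrt{\kappa_k}}\le\sqrt{g_{k+1}(1-g_k)}\le\frac{1+g_{k+1}-g_k}2.\tag{16}$$
Summation gives $\beta\le\rho/2$.

Periodic sequences are covered by this argument, since $\mu_1=\mu$ for them. If such a sequence has speed $s^*$, then the first inequality in (16) is always an equality, so $b_k\in\{0,\rho\}$. By (10), $b_{k+1}=\rho$ implies $\eta_{k+1}=0$ and hence $b_k=0$. Since the mean of $b_k$ is $\rho/2$, the two values alternate, and $\gamma_k=b_k$.

In general we know only that $\mu\ge0$. Let $\rho'>\rho$, and let $Q_n'$ be the form defined with $\rho'$ in place of $\rho$. For $n\ge2$, put $y_{n-1}:=0$ and $y_k:=(1+b_k)t_k$ for $k\ge n$. Expansion and the triangle inequality in $\ell^2$ give
$$\frac{Q_n'(t)-Q_n(t)}{\rho'-\rho}=\sum_{k\ge n-1}\frac1{1+b_{k+1}}\Big(y_{k+1}-\frac{b_k}{1+b_k}y_k\Big)^2\ge(1+\overline b)^{-3}\sum_{k\ge n}t_k^2.$$
Hence $Q_n'\ge0$ for large $n$, and the preceding argument yields $\beta\le\rho'/2$. Let $\rho'\downarrow\rho$. □

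**Remark 6.2.** The table lists the largest speeds, rounded to three decimals.

| $c$ | sequence of mappings, constant inertia | sequence of mappings, alternated inertia | one mapping |
|---|---|---|---|
| $1/3$ | 1.781 | 2 | 2.281 |
| $1/2$ | 1.5 | 1.5 | 1.707 |
| $2/3$ | 1.309 | 1.25 | 1.390 |

Over-relaxation, which replaces $T_k$ by $I+\lambda(T_k-I)$ with $\lambda<1/c$, is not an instance of Algorithm 3.1. It multiplies the step by $\lambda$. Since $1+\gamma^*/2<1+\rho=1/c$, no admissible nonnegative inertia matches the strongest over-relaxation in this measure.

### 6.2. Multi-step inertia

We next allow longer memory, as in [16], and coefficients of either sign:
$$\overline x_k=x_k+\sum_{j=1}^m\gamma_{k,j}d_{k+1-j},\qquad x_{k+1}=T_k\overline x_k,\tag{17}$$
with initial points $x_{1-m},\dots,x_1$. Admissibility and speed are defined as before, now with $v_k=1+\sum_j\gamma_{k,j}v_{k-j}$ and $v_k=0$ for $k\le0$. We use the following theorem of Fejér [11]: if
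$$F(\vartheta):=1+2\sum_{j=1}^mr_j\cos j\vartheta\ge0\qquad(\forall\vartheta\in\mathbb R),$$
then $|r_1|\le\cos(\pi/(m+2))$, and both extreme values of $r_1$ are attained.

**Theorem 6.3.** *Let $c=1/2$. The supremum of the speeds of the admissible schemes (17) with real coefficients, periodic in $k$, is*
$$1+\cos\frac{\pi}{m+2}.$$
*It is approached by schemes with constant coefficients.*

**Proof.** Consider an admissible periodic scheme. Taking $T_k=I$ on $\mathbb R$ shows that all solutions of $d_{k+1}=\sum_j\gamma_{k,j}d_{k+1-j}$ tend to zero. By periodicity, they do so exponentially. Let $w_k$ be the total displacement produced, from rest, by the single nonzero residual $e_k=1$. Then $\{w_k\}$ is periodic and $S_N=\sum_{k\le N}w_k+O(1)$. Hence $s$ is the mean of $w_k$.

For a real vector $t$ with finite support in $\{2,3,\dots\}$, put
$$\tau_k:=t_{k+1}-\sum_j\gamma_{k,j}t_{k+1-j},\qquad X_k:=\sum_{j\le k}t_j.$$
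Then $X_\infty=\sum_kw_k\tau_k$. Consider the scalar orbit with all initial points equal to $1$ and multipliers $\zeta_k=(1-\mathrm i\varepsilon\tau_k)^{-1}\in\partial\Delta$. It satisfies $e_k=\mathrm i\varepsilon\tau_kx_{k+1}$ and $x_k=1+\mathrm i\varepsilon X_k+O(\varepsilon^2)$. Its limit $z=1+\sum_kw_ke_k$ therefore satisfies
$$|z|^2=1-\varepsilon^2R(t)+O(\varepsilon^3),\qquad R(t):=2\sum_kw_k\tau_kX_{k+1}-X_\infty^2.$$
If $R(t)<0$, then $|z|>1$ for small $\varepsilon$. Each repetition of these multipliers, shifted by a sufficiently large multiple of the period, multiplies the limit by a factor arbitrarily close to $z$. Lemma 5.6, whose proof applies unchanged, then contradicts admissibility. Thus $R\ge0$.

We compute the symmetric matrix of $R$. If $t$ is the $j$th unit vector, the corresponding sequence $\tau^{(j)}$ is supported in $\{j-1,\dots,j+m-1\}$, with $\tau_{j-1}^{(j)}=1$ and $\sum_kw_k\tau_k^{(j)}=1$. Polarization gives $R_{jl}=\sum_{k\ge l-1}w_k\tau_k^{(j)}$ for $l\ge j$. Hence
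$$R_{jj}=1,\qquad R_{j,j+1}=1-w_{j-1},\qquad R_{jl}=0\quad(l>j+m).$$
Let $r_l$ be the mean of $R_{j,j+l}$ over $j$. Testing this positive semidefinite matrix with $(e^{\mathrm ij\vartheta})_j$ on long intervals gives $F\ge0$. By Fejér's theorem, $s=1-r_1\le1+\cos(\pi/(m+2))$.

For the converse we use a frequency-domain argument of the kind common in control theory (cf. [15]). Mixing an extremal polynomial with the constant $1$, choose $F\ge\delta>0$ with $r_1$ as close to $-\cos(\pi/(m+2))$ as desired. Put
$$r_{m+1}:=0,\qquad w:=1-r_1,\qquad\gamma_{k,j}:=(r_{j+1}-r_j)/w.$$
The polynomial $\Phi(\xi):=w(1-\sum_j\gamma_{k,j}\xi^j)=1-(1-\xi)\sum_jr_j\xi^{j-1}$ satisfies $\Phi(1)=1$ and
$$\mathrm{Re}\big[(1-e^{\mathrm i\vartheta})\Phi(e^{\mathrm i\vartheta})\big]=(1-\cos\vartheta)F(\vartheta).$$
By the minimum principle, $\Phi$ has no zero in the closed unit disc. Thus the steps decay exponentially once the residuals vanish, and the speed is $w$.

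Let $\{T_k\}$ be regular and $u\in C$. Put $q_k:=-\sum_jr_jd_{k+1-j}$ and $z_k:=x_k+q_k$, so that $z_{k+1}-z_k=we_k$. Define
$$G_k:=\|z_k-u\|^2-\|q_k\|^2=\|x_k-u\|^2+2\langle q_k,x_k-u\rangle.$$
Expansion and firm nonexpansiveness give
$$G_{k+1}-G_k+\|d_{k+1}\|^2+2\sum_jr_j\langle d_{k+1},d_{k+1-j}\rangle=2w\langle e_k,x_{k+1}-u\rangle\le0.\tag{18}$$
Fix $N$, replace $T_k$ by $I$ for $k\ge N$, and sum (18) over all $k$. Since $F\ge\delta$, Parseval's identity yields
$$\|z_N-u\|^2+\delta\sum_{k\le N}\|d_k\|^2\le K,$$
where $K$ depends only on the coefficients, $u$ and the initial points.

The original orbit is therefore bounded and has square-summable steps. By (18), $G_k$ converges, and so does $\|x_k-u\|$. Since $e_k\to0$, condition (3) and Opial's argument give weak convergence to a point of $C$. □

## 7. Primal-dual splitting algorithm

Let $A$ and $B$ be maximally monotone operators on Hilbert spaces $\mathcal H$ and $\mathcal G$. Let $L:\mathcal H\to\mathcal G$ be bounded and linear, and let $\tau,\sigma>0$ satisfy $\tau\sigma\|L\|^2<1$. Suppose that $0\in Ax+L^*BLx$ has a solution. The primal-dual mapping of [7] is
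$$T(x,y):=\big(x^+,\ J_{\sigma B^{-1}}(y+\sigma L(2x^+-x))\big),\qquad x^+:=J_{\tau A}(x-\tau L^*y),$$
where $J_A=(I+A)^{-1}$. It is firmly nonexpansive for an equivalent inner product, and its fixed points are the primal-dual solutions (see [9, 20]). In [17, Remark 6.6], alternated inertia is allowed under the condition $\limsup_k\gamma_k<1$.

**Corollary 7.1.** *For Algorithm 3.1 with $T_k\equiv T$, the following hold:*

(i) *Alternated inertia with parameter $\gamma\in[0,\sqrt2]$ gives weak convergence to a primal-dual solution.*

(ii) *Fix $\tau,\sigma>0$ and $r_0\in(0,1)$. If $\{\gamma_k\}\subset[0,\infty)$ gives bounded orbits for all such problems with $\tau\sigma\|L\|^2\le r_0$, then its speed is at most $1+1/\sqrt2$.*

**Proof.** Part (i) is Theorem 4.1 (ii) with $\rho=1$.

For (ii), take $A=0$ and $B^{-1}=0$ on the real space $\ell^2$, which corresponds to the equation $Lx=0$. Let $L$ be diagonal, with entries $l_j$ such that the numbers $\tau\sigma l_j^2$ form a dense subset of $(0,r_0)$. Then $T$ is the direct sum of the matrices
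$$\begin{pmatrix}1&-\tau l_j\\ \sigma l_j&1-2r\end{pmatrix},\qquad r=\tau\sigma l_j^2.$$
Their eigenvalues $\zeta=1-r\pm\mathrm i\sqrt{r(1-r)}$ lie on $\partial\Delta$ for $c=1/2$ and satisfy $|1-\zeta|^2=r$. The uniform boundedness principle gives (7), and the proof of Theorem 4.1 (i) applies. □

**Remark 7.2.** The experiments in [17, Section 7] compare no inertia, constant inertia $0.2$ and alternated inertia $0.9$. Their speeds are $1$, $1.25$ and $1.45$. By Corollary 7.1, the largest speed compatible with a general convergence guarantee is $1+1/\sqrt2\approx1.707$.

## 8. Conclusions

Among prescribed nonnegative inertial parameters that guarantee weak convergence, alternation has the largest speed when one averaged mapping is iterated. When the mapping may change at every step, alternation remains optimal for $c\le1/2$ and is overtaken by constant inertia for $c>1/2$. For sequences of firmly nonexpansive mappings, periodic inertia with memory $m$ raises the bound from $3/2$ to $1+\cos(\pi/(m+2))$. The upper bounds do not apply to parameters chosen from the iterates, or to smaller classes such as gradient mappings of convex functions.
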